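\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\SDC}{SDC}
\DeclareMathOperator{\IDC}{IDC}
\DeclareMathOperator{\AURC}{AURC}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Soft Dice Confidence Attains the Oracle Risk--Coverage Curve\\ at Any Contrast in Two Dimensions, but Not in Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A segmentation model that may abstain needs a score that predicts the Dice coefficient of its output. The Soft Dice Confidence (SDC) is known to be nearly optimal if the pixel labels are independent given the image, an assumption that ignores the shape of objects. This paper allows an arbitrary distribution over connected masks with at least $m$ out of $n$ pixels. The input is only assumed to contain a measurement of the mask with independent pixel noise, at any positive contrast. There are two main results. (i) In two dimensions, the SDC attains the risk--coverage curve of an oracle that sees the ground truth, as soon as $m/\log n\to\infty$. Its worst-case distance from the ideal confidence is of order $m^{-3/4}$ up to a logarithmic factor, and no function of the marginal posteriors achieves a better exponent. (ii) In three dimensions, similar bounds hold at high contrast. At low contrast, the optimal error is of order $\min\{1,\sqrt n\,m^{-5/4}+n/m^2\}$, the SDC attains it, and the oracle curve is reached uniformly if and only if $m/\sqrt n\to\infty$. The proofs rest on a decorrelation inequality that holds for every prior at every fixed noise level.
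\end{abstract}

\section{Introduction}

Automatic segmentation of medical images sometimes fails, and one remedy is to refer the least trustworthy cases to a specialist. This requires one confidence score per image. When quality is measured by the Dice coefficient, the best score is the posterior expected Dice coefficient, called the ideal Dice confidence (IDC). It depends on the joint posterior of all labels, whereas a segmentation network estimates only their marginals.

Borges, Pacheco and Silva \cite{sdc} proposed the Soft Dice Confidence (SDC), which inserts the marginals into the Dice formula. They proved that it is close to the IDC when the labels are conditionally independent given the image, and they identified this assumption as a limitation. It is a serious one: merely knowing that an object is connected makes its labels dependent. Yet the SDC performed well in their experiments. On some tasks it even came close to the \emph{Oracle}, which ranks images by their true Dice coefficient and which in general even the IDC cannot match.

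This paper asks when such behavior can be guaranteed without a model for the dependence between labels. We keep only the classical assumption that the input includes a measurement with independent pixel noise. The answer depends on the dimension of the image. In the plane, the SDC approaches the Oracle for every distribution over connected masks of more than logarithmic size, however weak the contrast. In three dimensions at low contrast, masks much larger than $\sqrt n$ are needed. Below that size, every confidence estimator based on the marginals can fail, even if it is tuned with unlimited data. We also determine the worst-case error of the SDC, up to a logarithmic factor in the first case and up to constants in the second.

These guarantees do not come from recovering the mask. The class we study includes problems in which every model mislabels a constant fraction of the object. What becomes predictable is the Dice coefficient of the imperfect prediction.

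\section{Preliminaries}

We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable and $|\cdot|_r$ for the entrywise $\ell^r$ norm of a vector or matrix. Logarithms are natural.

\subsection{Dice confidence}

Let $\Lambda=\{1,\dots,N\}^d$, with $d\in\{2,3\}$, be a grid of $n=N^d$ pixels. Two pixels are adjacent if their $\ell^\infty$ distance is one. A mask is a subset of $\Lambda$, identified with its indicator vector. Let $X$ be the input, $Y$ the true mask, always assumed nonempty, and $V=|Y|$ its volume. Let $p=\E[Y\mid X]$ be the vector of marginal posteriors. For $S\subseteq\Lambda$,
\[
D(Y,S)=\frac{2|Y\cap S|}{|S|+V},\qquad
\IDC(X,S)=\E[D(Y,S)\mid X],\qquad
\SDC(p,S)=\frac{2\sum_{i\in S}p_i}{|S|+|p|_1},
\]
with $0/0=0$. Thus IDC always denotes the full-posterior IDC of \cite{sdc}.

\subsection{Selective prediction}

Fix a segmentation model $h$, that is, any measurable map from inputs to masks. Given a score $G$ and a coverage $\alpha\in(0,1]$, let $s_\alpha$ be the indicator of the fraction $\alpha$ of cases with the highest scores. Ties are broken by independent randomization. The selective risk and the area under the risk--coverage curve are
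\[
R_\alpha(G)=\frac1\alpha\E\big[(1-D(Y,h(X)))s_\alpha\big],\qquad
\AURC(G)=\int_0^1R_\alpha(G)\,d\alpha .
\]
Among functions of $X$, the score $\IDC(X,h(X))$ minimizes $R_\alpha$ for every $\alpha$ \cite{chow,franc}. The Oracle is the score $G=D(Y,h(X))$, whose risk is at least as small.

\section{Problem statement}

The input has the form $X=(W,Z)$. The pair $(W,Y)$ has an arbitrary joint distribution. Given $(W,Y)$, the measurements $Z_i$, $i\in\Lambda$, are independent, and $Z_i$ has law $Q_{Y_i}$. The \emph{channel} $(Q_0,Q_1)$ is fixed. It has positive densities $q_0,q_1$ with respect to a common measure, and we assume that
\[
\tau=\frac12\int|q_1-q_0|>0,\qquad
\chi=\max\Big\{\int\frac{q_0^2}{q_1},\int\frac{q_1^2}{q_0}\Big\}-1<\infty .
\]
For example, if $Z_i$ is $\theta Y_i$ plus standard Gaussian noise, then every contrast $\theta>0$ is allowed, and $\chi=e^{\theta^2}-1$. Without $W$, this is the usual observation model of Bayesian image analysis \cite{geman,besag}, with no Markov assumption on the mask. The variable $W$ stands for any other information in the input.

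Let $\mathcal P_d(n,m)$ be the class of such distributions under which $Y$ is almost surely connected and $V\ge m$. Let $\hat y=\{i:p_i\ge1/2\}$. We study three errors:
\begin{align*}
e_{\rm I}&=\big\|\max_S|\SDC(p,S)-\IDC(X,S)|\big\|_2,\\
e_{\rm O}&=\sup_h\big\|\SDC(p,h(X))-D(Y,h(X))\big\|_2,\\
e_*&=\inf_g\big\|g(p)-\IDC(X,\hat y)\big\|_2 .
\end{align*}
The first two compare the SDC with the ideal confidence and with the Oracle. In the third, $g$ ranges over all measurable functions and may be chosen with full knowledge of the distribution. A lower bound on $e_*$ therefore applies to all estimators computed from $p$, tunable or not. Clearly $e_*\le e_{\rm I}$.

Throughout, $c$ and $C$ are positive constants that depend only on the channel and may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Comparison with previous work}

Conditional independence of the labels underlies both \cite{sdc} and RankSEG \cite{rankseg}. Wang and Dai \cite{wangdai} relax it to correlations given by a Gaussian function of distance. Their error bound also assumes an object that fills a fixed fraction of the image, and marginals bounded away from zero. With no assumptions at all, the marginals do not determine the expected Dice coefficient \cite{waegeman}. They do so when the volume is constant given the image \cite{nordstrom}, and the first-order effect of volume variation is discussed in \cite{calib}. Our analysis starts from this role of the volume. Control of the volume alone, however, gives neither the exponent $3/4$ nor the comparison with the Oracle.

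Posterior decorrelation for general priors is usually obtained by adding side information and averaging over its strength \cite{montanari,barbier}, or at points where a limiting free energy is differentiable \cite{chenissa}. For Gaussian noise at a fixed level, \cite{dytso} bounds the expected squared Frobenius norm of the posterior covariance by $O(n^2)$. Theorem~\ref{thm:dec} gives $O(n^{3/2})$ for binary signals, without perturbation or averaging.

A difference between two and three dimensions is known in the problem of \emph{detecting} a path in noise \cite{maze,cz}. We borrow two devices from that literature. One is a quadratic test statistic, as in Chatterjee and Zeitouni \cite{cz}, who follow Lacoin \cite{lacoin}. The other is a multiscale unpredictable path, as in \cite{bpp,hm}. Here we must estimate the volume of an arbitrary connected set, and we must hide a path of length $\sqrt n$, far longer than the side of the grid. The lower bounds also use a random code at the edge of decodability, analyzed through its information density as in \cite{ppv}.

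\section{Theoretical results}

\subsection{Main results}

In the next two theorems, suprema are over $\mathcal P_d(n,m)$, and $C\le m\le cn$.

\begin{theorem}\label{thm:2d}
Let $d=2$. For every channel,
\[
\frac{c}{m^{3/4}}\le\sup e_*\le\sup e_{\rm I}\le C\Big(\frac{\sqrt{\log n}}{m^{3/4}}+\frac{\log n}{m}\Big),
\qquad
\sup e_{\rm O}\le C\Big(\frac1{m^{1/8}}+\sqrt{\frac{\log n}{m}}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:3d}
Let $d=3$. There are absolute constants $\tau_0<1$ and $\chi_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\tau\ge\tau_0$, the bounds of Theorem~\ref{thm:2d} hold with $\log^2n$ in place of $\log n$.
\item[(b)] If $\chi\le\chi_0$, then
\[
\sup e_*\asymp\sup e_{\rm I}\asymp\min\Big\{1,\ \frac{\sqrt n}{m^{5/4}}+\frac n{m^2}\Big\},
\qquad
\sup e_{\rm O}\le C\Big(\frac1{m^{1/8}}+\frac{\sqrt n}{m}\Big).
\]
\end{enumerate}
\end{theorem}

The upper bounds are derived in Section~\ref{sec:reduction} and the lower bounds in Appendix~\ref{app:lower}. The following proposition turns them into statements about risk--coverage curves, and it allows for estimated marginals.

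\begin{proposition}\label{prop:rc}
\begin{enumerate}
\item[(a)] Let $h$ be any model and $\hat p(X)\in[0,1]^n$ any estimate of $p$. Put $\hat G=\SDC(\hat p,h(X))$ and $\delta=\big\|2|\hat p-p|_1/(|h(X)|+|p|_1)\big\|_2$. For all $\alpha\in(0,1]$,
\[
R_\alpha(\hat G)-R_\alpha(\IDC)\le\sqrt{2/\alpha}\,(e_{\rm I}+\delta),\qquad
R_\alpha(\hat G)-R_\alpha({\rm Oracle})\le\sqrt{2/\alpha}\,(e_{\rm O}+\delta).
\]
The same bounds hold for the AURC with $2\sqrt2$ in place of $\sqrt{2/\alpha}$.
\item[(b)] For $h(X)=\hat y$ and every function $g$, we have $\AURC(g(p))-\AURC(\IDC)\ge e_*^4/8$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rc}.
\end{proof}

\begin{corollary}
Let $m\to\infty$ with $m\le cn$. Consider the largest AURC gap between the SDC and the Oracle, over all $h$ and all distributions in $\mathcal P_d(n,m)$. For $d=2$, it tends to zero if $m/\log n\to\infty$. For $d=3$ and $\chi\le\chi_0$, it tends to zero if and only if $m/\sqrt n\to\infty$. In the latter setting, if $m=O(\sqrt n)$, there are distributions on which every function of $p$ has AURC bounded away from that of the IDC.
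\end{corollary}

\subsection{Decorrelation of the posterior}

The first ingredient bounds the posterior correlation between the labels and any feature of the mask. The proof replaces one measurement at a time by a fresh background measurement. This changes the distribution only at foreground pixels, which is why $n$ does not appear in the bound.

\begin{theorem}\label{thm:dec}
Let $(W,Y)$ have any distribution. Let $\phi=\phi(Y)$ take values in a Euclidean space, and let $f=\E[\phi\mid X]$. Then
\[
\sum_{i\in\Lambda}\E\,|\Cov(Y_i,\phi\mid X)|_2^2\le\frac{9\sqrt\chi}{4\tau^2}\Big(\E\big[V\,|\phi-f|_2^4\big]\Big)^{1/2}.
\]
In particular, $\E\,|\Cov(Y\mid X)|_2^2\le Cn^{3/2}$.
\end{theorem}

\begin{proof}
Obtain $X^{(i)}$ from $X$ by replacing $Z_i$ with an independent sample from $Q_0$, and let $f^{(i)}=f(X^{(i)})$. Since $\phi-f$ has mean zero given $X$ and the new sample,
\[
\E|f-f^{(i)}|_2^2=\E|\phi-f^{(i)}|_2^2-\E|\phi-f|_2^2 .
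\]
The law of $(Y,X^{(i)})$ has density $1+Y_i\big(q_0(Z_i)/q_1(Z_i)-1\big)$ with respect to that of $(Y,X)$. Summing over $i$ gives the identity
\begin{equation}\label{eq:identity}
\sum_i\E|f-f^{(i)}|_2^2=\E\big[|\phi-f|_2^2\,T\big],\qquad
T=\sum_{i\in Y}\Big(\frac{q_0(Z_i)}{q_1(Z_i)}-1\Big).
\end{equation}
Given $Y$, the terms of $T$ are independent and centered, so $\E[T^2/V]\le\chi$. By Cauchy--Schwarz, the right side of \eqref{eq:identity} is at most $\sqrt\chi\,(\E[V|\phi-f|_2^4])^{1/2}$.

To bound the left side from below, fix $i$ and condition on $X_{-i}$, the input without $Z_i$. Let $r=\PP(Y_i=1\mid X_{-i})$. If $r\in\{0,1\}$, the covariance vanishes. Otherwise put
\[
a_b=\E[\phi\mid Y_i=b,X_{-i}]\quad(b=0,1),\qquad \sigma^2=\Var(p_i\mid X_{-i}).
\]
Given $(Y_i,X_{-i})$, the measurement $Z_i$ is independent of $Y$. Hence
\[
f=a_0+p_i(a_1-a_0),\qquad \Cov(Y_i,\phi\mid X)=p_i(1-p_i)(a_1-a_0).
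\]
As $f$ and $f^{(i)}$ are independent given $X_{-i}$,
\[
\E\big[|f-f^{(i)}|_2^2\mid X_{-i}\big]\ge\sigma^2|a_1-a_0|_2^2 .
\]
Bayes' rule gives $\E[|p_i-r|\mid X_{-i}]=2\tau r(1-r)$, so $r(1-r)\le\sigma/(2\tau)$. Since $p_i(1-p_i)\le r(1-r)+|p_i-r|$, the conditional $L^2$ norm of $p_i(1-p_i)$ is at most $3\sigma/(2\tau)$. Therefore
\[
\E|\Cov(Y_i,\phi\mid X)|_2^2\le\frac9{4\tau^2}\E|f-f^{(i)}|_2^2 .
\]
Summing over $i$ proves the inequality. The last claim is the case $\phi=Y$.
\end{proof}

\subsection{Reduction to volume estimation}\label{sec:reduction}

Let $V'$ be the volume of a second mask, drawn independently from the posterior given $X$, and define
\[
\beta=\|\sqrt V-\sqrt{V'}\|_4 .
\]
For a given channel, this number is all we need to know about the dependence between labels.

\begin{theorem}\label{thm:red}
If $V\ge m$ almost surely, then, with no assumption on the shape of $Y$,
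\[
e_{\rm I}\le\frac{3\chi^{1/4}}{\tau}\frac{\beta}{m^{3/4}}+\frac{2\beta^2}{m},
\qquad
e_{\rm O}^2\le\frac{11\chi^{1/4}}{\tau\,m^{1/4}}+\frac{6\beta^2}{m}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:red}.
\end{proof}

\begin{proposition}\label{prop:vol}
Suppose that $V\ge m$ almost surely and $N\ge2$.
\begin{enumerate}
\item[(a)] We always have $\beta\le C\sqrt{n/m}$.
\item[(b)] Let $d=2$, or let $d=3$ and $\tau\ge\tau_0$. There is a constant $C_0$, depending only on $\tau$, such that $\beta\le C(\log n)^{(d-1)/2}$ whenever every connected component of $Y$ has at least $C_0\log n$ pixels almost surely.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:vol}.
\end{proof}

Substituting part (b) into Theorem~\ref{thm:red} gives the upper bounds of Theorems~\ref{thm:2d} and \ref{thm:3d}(a) when $m\ge C_0\log n$. For smaller $m$ they hold because all three errors are at most one. Substituting part (a) gives the upper bounds of Theorem~\ref{thm:3d}(b).

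\subsection{Practical implications}

Let $\hat V$ be any predictor of the volume, computed from $X$ and independent randomness, and let $\hat V_+=\max\{\hat V,0\}$. The pairs $(V,\hat V)$ and $(V',\hat V)$ have the same law, so
\begin{equation}\label{eq:beta}
\beta\le2\big\|\sqrt V-\hat V_+^{1/2}\big\|_4\le2\big\|(V-\hat V)/\sqrt V\big\|_4 .
\end{equation}
The right side can be estimated on held-out images with one annotation each. Within our observation model, the SDC can thus be justified by checking how well volumes are predicted, without estimating a posterior over $2^n$ masks.

Proposition~\ref{prop:vol}(b) also shows that the planar guarantee covers any number of separate lesions, provided that none is smaller than $C_0\log n$. In the other direction, the bounds on $e_*$ show that the failure in three dimensions cannot be repaired by post-processing the true marginals. The confidence estimator needs further information from the input.

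\section{Conclusions}

When the input contains a measurement with independent pixel noise, the SDC does not need conditionally independent labels. For connected planar masks, it has the best worst-case exponent among functions of the marginals and it asymptotically matches the Oracle. In three dimensions at low contrast it remains rate-optimal, but thin connected structures can conceal a volume of order $\sqrt n$, and this limits all such estimators.

The results are theoretical, and the constants in the planar bound grow rapidly as the contrast decreases. The model does not cover ambiguity that leaves no trace in the measurement, such as disagreement over whether a clearly visible structure should be labeled. We do not claim that the exponent $1/8$ in the Oracle bound is optimal. The logarithmic factors and the intermediate contrasts in three dimensions also remain open.

\appendix

\section{Proof of Theorem~\ref{thm:red}}\label{app:red}

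Fix the input. We write $\av\cdot$, $\Var$ and $\Cov$ for posterior means, variances and covariances. Let
\[
v=\av V=|p|_1,\qquad \eta=\frac{V-v}{\sqrt{Vv}},\qquad \omega=\av{\eta^2}=\av V\av{1/V}-1 .
\]

\begin{lemma}\label{lem:det}
For every posterior on nonempty masks and every $S$,
\begin{align}
|\IDC(X,S)-\SDC(p,S)|&\le2|\Cov(Y,V^{-1/2})|_2+\omega,\label{eq:det1}\\
\av{(D(Y,S)-\SDC(p,S))^2}&\le4|\Cov(Y,Y/V)|_2+3\omega.\label{eq:det2}
\end{align}
\end{lemma}

\begin{proof}
Let $k=|S|$ and $A=|Y\cap S|\le\min\{k,V\}$. The case $k=0$ is trivial. We repeatedly use $(k+v)^2\ge4kv$. Expanding $1/(k+V)$ around $V=v$ gives exactly
\begin{equation}\label{eq:expand}
\IDC-\SDC=-\frac{2\Cov(A,V)}{(k+v)^2}+\Big\langle\frac{2A(V-v)^2}{(k+V)(k+v)^2}\Big\rangle .
\end{equation}
The last term lies in $[0,\omega/2]$. For the first term, put $u=\sqrt{V/v}$ and
\[
\psi=\frac1u-1+\frac{u^2-1}2=\frac{u(u+2)}{2(u+1)^2}\,\eta^2\in[0,\eta^2/2].
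\]
Then
\[
\Cov(A,V)=2v\Cov(A,\psi)-2v^{3/2}\Cov(A,V^{-1/2}).
\]
Here $|\Cov(A,\psi)|\le k\omega/2$ and $|\Cov(A,V^{-1/2})|\le\sqrt k\,|\Cov(Y,V^{-1/2})|_2$. Since $4v^{3/2}\sqrt k\le2(k+v)^2$, substitution into \eqref{eq:expand} proves \eqref{eq:det1}.

For \eqref{eq:det2}, write
\begin{equation}\label{eq:split}
D-\SDC=\frac{2(A-\av A)}{k+v}-\frac{D\,(V-v)}{k+v}.
\end{equation}
As $D^2\le D\le2k/V$, the square of the second term is at most $\eta^2/2$. Let $M=|\Cov(Y,Y/V)|_2$. Since $A^2\le kV$, we have $(A(V-v)/V)^2\le kv\eta^2$. Hence
\[
\Var(A)=v\Cov(A,A/V)+\Cov\big(A,A(V-v)/V\big)\le kvM+\tfrac12\Var(A)+\tfrac12kv\omega .
\]
So $\Var(A)\le kv(2M+\omega)$, and the first term of \eqref{eq:split} has mean square at most $2M+\omega$. The inequality $(a+b)^2\le2a^2+2b^2$ now gives \eqref{eq:det2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Since $V,V'\ge m$,
\[
\omega=\frac12\Big\langle\frac{(V-V')^2}{VV'}\Big\rangle\le\frac2m\av{(\sqrt V-\sqrt{V'})^2},
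\qquad\text{so}\qquad \|\omega\|_2\le\frac{2\beta^2}m .
\]
Apply Theorem~\ref{thm:dec} to $\phi=V^{-1/2}$. We have
\[
|\phi-f|\le\frac{\E\big[|\sqrt V-\sqrt{V'}|\mid X,Y\big]}{\sqrt{Vm}},
\]
so $\E[V|\phi-f|^4]\le\beta^4/m^3$ by Jensen's inequality. Thus $|\Cov(Y,V^{-1/2})|_2$ has $L^2$ norm at most $\frac3{2\tau}\chi^{1/4}\beta m^{-3/4}$. The right side of \eqref{eq:det1} does not depend on $S$, and the bound on $e_{\rm I}$ follows.

For $e_{\rm O}$ we may assume $\beta^2\le m$, so that $\E\omega\le2$. Take $\phi=Y/V$. Both $\phi$ and $f$ have nonnegative entries, so $|\phi-f|_2^2\le|\phi|_2^2+|f|_2^2\le1/V+\av{1/V}$. Therefore
\[
\E[V|\phi-f|_2^4]\le2\E[1/V]+2\E\big[(1+\omega)\av{1/V}\big]\le8/m .
\]
Theorem~\ref{thm:dec} gives $\E M\le\frac3{2\tau}(8\chi/m)^{1/4}$. Take $S=h(X)$ in \eqref{eq:det2}, average, and use $6\cdot8^{1/4}<11$.
\end{proof}

\section{Proof of Proposition~\ref{prop:vol}}\label{app:vol}

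We construct volume estimators and apply \eqref{eq:beta}. Condition throughout on $Y=y$. Let $E=\{q_1>q_0\}$ and
\[
\zeta_i=\frac{\one[Z_i\in E]-Q_0(E)}\tau .
\]
These variables are independent, $\E\zeta_i=y_i$, and $|\zeta_i|,|\zeta_i-y_i|\le1/\tau$. A sum of $r$ independent centered variables bounded by $b$ has fourth moment at most $3b^4r^2$. Thus $\hat V=\sum_i\zeta_i$ proves part (a).

For part (b), we use half of the pixels to locate the mask and the other half to measure it. Draw independent fair bits $\kappa_i$. The \emph{first sample} consists of all the bits and of the $Z_i$ with $\kappa_i=1$. Partition $\Lambda$ into cubic \emph{cells} of side $L$, truncated at the boundary. The cells again form a grid, with the same notion of adjacency. Let $B^+$ be the union of a cell $B$ and its neighbors.

\begin{lemma}\label{lem:test}
Let $\varepsilon>0$. Suppose that $d=2$, or that $d=3$ and $\tau$ exceeds a threshold below one that depends only on $\varepsilon$. There are $L=L(\varepsilon,\tau)$ and a rule for flagging each cell $B$, based on the first sample in $B^+$, such that:
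\begin{enumerate}
\item[(i)] if $y\cap B^+=\emptyset$, then $B$ is flagged with probability at most $\varepsilon$;
\item[(ii)] if $B$ meets a component of $y$ with at least $L$ pixels, then $B$ is flagged with probability at least $1-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (ii), $y\cap B^+$ contains a connected set of $L$ pixels.

For $d=3$, flag $B$ if some $i\in B^+$ has $\kappa_i=1$ and $Z_i\in E$. Since $Q_0(E)\le1-\tau$ and $Q_1(E)\ge\tau$, the error probabilities are at most $(3L)^3(1-\tau)$ and $(1-\tau/2)^L$. Choose $L$ with $(3/4)^L\le\varepsilon$, and then require $\tau\ge\max\{1/2,\,1-\varepsilon/(3L)^3\}$.

For $d=2$, let $\zeta'_i=2\kappa_i\zeta_i$, which has mean $y_i$ and variance at most $b^2$, where $b=2/\tau$. Restrict all vectors to $B^+$. Put $K_{ij}=1/|i-j|_\infty$ for $i\ne j$ and $K_{ii}=0$. Flag $B$ if
\[
J=\sum_{i,j}K_{ij}\zeta'_i\zeta'_j\ge\tfrac12L\log L .
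\]
The mean of $J$ is $\mu=y^\top Ky$, which is zero in case (i). In a connected set of $L$ pixels, each pixel has at least $t$ others within distance $t$, for every $t<L$. So in case (ii), $\mu\ge L\sum_{t<L}1/t\ge L\log L$.

There are at most $8t$ pixels at distance $t$ from a given pixel. Hence the row sums of $K$ are at most $24L$, and $|K|_2^2\le CL^2\log L$ for $L\ge2$. For distinct $i,j,l$, the triangle inequality gives $K_{ij}K_{il}\le K_{jl}(K_{ij}+K_{il})$. It follows that $|Ky|_2^2\le|K|_2^2+48L\mu$. Separating $J-\mu$ into its linear and quadratic parts in $\zeta'-y$, we obtain
\[
\Var(J)\le4b^2|Ky|_2^2+2b^4|K|_2^2\le Cb^4(L^2\log L+L\mu),
\]
with $C$ absolute. By Chebyshev's inequality, both error probabilities are at most $Cb^4/\log L$. This is below $\varepsilon$ for large $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vol}(b)]
Fix $\varepsilon$ with $2\cdot9^d\varepsilon^{1/(2\cdot3^d)}\le e^{-5}$ and apply Lemma~\ref{lem:test}. For $d=3$, this defines $\tau_0$. Let $\ell=\lceil\log n\rceil$ and $C_0=2L^d$, so that every component of $y$ has at least $\ell L^d$ pixels. Let $\mathcal G$ be the set of cells that meet $y$, and let $\mathcal G^+$ consist of these cells and their neighbors. A \emph{chain} is any connected set of $\ell$ cells. Every cell of $\mathcal G$ lies in a chain contained in $\mathcal G$.

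Call a cell \emph{wrong} if it is in $\mathcal G$ and unflagged, or outside $\mathcal G^+$ and flagged. Each cell is wrong with probability at most $\varepsilon$. These events are independent within each of the $3^d$ residue classes of cells modulo $3$. Thus a given chain has at least $\ell/2$ wrong cells with probability at most $2^\ell\varepsilon^{\ell/(2\cdot3^d)}$. A chain can be traced by a walk of fewer than $2\ell$ steps, so there are at most $n9^{d\ell}$ chains. Hence, outside an event of probability at most $ne^{-5\ell}\le n^{-4}$, every chain has fewer than $\ell/2$ wrong cells. Call this the good event.

Let $R\subseteq\Lambda$ be the union of all chains with more than $\ell/2$ flagged cells. On the good event, every chain in $\mathcal G$ is selected, so $y\subseteq R$. Also, every selected chain meets $\mathcal G^+$, so $R$ lies within $\ell$ cells of $\mathcal G$. Take a maximal subset of $\mathcal G$ with pairwise cell distances greater than $2\ell$. Its members lie in disjoint chains of $\mathcal G$, so there are at most $|y|/\ell$ of them. Every cell of $R$ is within distance $3\ell$ of one of them. Therefore
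\[
|R|\le(7\ell L)^d|y|/\ell\le C\ell^{d-1}|y| .
\]

Define $\hat V=\sum_{i\in R}2(1-\kappa_i)\zeta_i$. On the good event,
\[
\hat V-|y|=\sum_{i\in R}2(1-\kappa_i)(\zeta_i-y_i)+\sum_{i\in y}(1-2\kappa_i).
\]
The first sample determines both $R$ and the good event. Given that sample, the first sum has independent, centered and bounded terms, so its conditional fourth moment is at most $C|R|^2$. The second sum has fourth moment at most $3|y|^2$. Off the good event, $\big|\hat V-|y|\big|\le Cn$, which contributes at most $C$ to the fourth moment. Hence $\E(\hat V-|y|)^4\le C\ell^{2(d-1)}|y|^2$, and \eqref{eq:beta} completes the proof.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

We build masks that are controlled by two bits. The marginals depend on the posterior probability of each bit, but not on the correlation between the bits. The IDC depends on that correlation as well.

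\subsection{Two switches}

A \emph{switch} consists of a set $F$ of pixels, a possibly trivial random parameter $\Theta$, and two laws $\mu_0,\mu_1$ on subsets of $F$, which may depend on $\Theta$. Let $\nu_b$ be the law of the observation $O=(\Theta,Z_F)$ when the mask on $F$ is drawn from $\mu_b$. Let $L=d\nu_1/d\nu_0$.

Take a deterministic \emph{core} $Y^0$ and two switches, with $Y^0,F_1,F_2$ disjoint. Draw $w$ uniformly from the simplex of laws on $\{0,1\}^2$, and then draw $(b_1,b_2)$ from $w$. Draw the parameters $\Theta_1,\Theta_2$ independently. Given all these, draw $Y^1,Y^2$ independently, with $Y^j$ from the law $\mu_{b_j}$ of switch $j$. Set
\[
Y=Y^0\cup Y^1\cup Y^2,\qquad W=(w,\Theta_1,\Theta_2).
\]
The posterior of $(b_1,b_2)$ is proportional to $w_{b_1b_2}L_1^{b_1}L_2^{b_2}$. We describe it by $\pi_j=\PP(b_j=1\mid X)$ and $\pi_{12}=\PP(b_1=b_2=1\mid X)$.

Given $X$ and the bits, $Y^1$ and $Y^2$ are independent, and the law of $Y^j$ depends only on $(O_j,b_j)$. Hence $p$ and $\hat y$ are functions of $\Xi=(O_1,O_2,\pi_1,\pi_2)$. So are the four numbers $I_{ab}=\E[D(Y,\hat y)\mid X,b_1=a,b_2=b]$. It follows that, for some function $I_0$,
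\begin{equation}\label{eq:affine}
\IDC(X,\hat y)=I_0(\Xi)+\pi_{12}\Delta(\Xi),\qquad \Delta=I_{11}-I_{10}-I_{01}+I_{00}.
\end{equation}

\begin{lemma}\label{lem:switch}
For $j=1,2$, let $E_j$ be a set of observations on which $1/K\le L_j\le K$, and let $\rho_j$ be its probability under the law $\nu_0$ of switch $j$. Let $J_2=[0.3,0.4]$, and let $J_1$ be either $[0.3,0.4]$ or $[0.7,0.8]$. Suppose that $|\Delta|\ge\Delta_0$ whenever $O_j\in E_j$ and $\pi_j\in J_j$ for both $j$. Then $e_*^2\ge c_K\rho_1\rho_2\Delta_0^2$, where $c_K>0$ depends only on $K$.
\end{lemma}

\begin{proof}
Relative to the product of the two laws $\nu_0$ and the uniform law, $(O_1,O_2,w)$ has density $\sum_{a,b}w_{ab}L_1^aL_2^b$. On $E_1\times E_2$ this is at least $K^{-2}$. Fix observations in that set. The map $w\mapsto(\pi_1,\pi_2,\pi_{12})$ is Lipschitz with a constant depending only on $K$. Every law on $\{0,1\}^2$ occurs as a posterior, so the image of this map contains $J_1\times J_2\times[0.2,0.3]$. On this box, the image of the uniform law therefore dominates a positive multiple of Lebesgue measure, depending only on $K$.

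For fixed $\Xi$, the value $g(p)$ is constant. By \eqref{eq:affine}, the integral of $(g(p)-\IDC)^2$ over $\pi_{12}\in[0.2,0.3]$ is at least $\Delta^2/12000$. Integrating over the other variables proves the claim.
\end{proof}

\subsection{Hiding a volume}

Call a random set $H\subseteq F$ \emph{$s$-hidden} if $|H|\asymp s$ almost surely and
\[
\E(1+\chi)^{|H\cap H'|}\le C
\]
for an independent copy $H'$. It defines a switch in which $\mu_0$ is concentrated on the empty set and $\mu_1$ is the law of $H$. The likelihood ratio is $L=\E_H\prod_{i\in H}q_1(Z_i)/q_0(Z_i)$. Under $\nu_0$ it has mean one and second moment at most $\E(1+\chi)^{|H\cap H'|}$. The Paley--Zygmund and Markov inequalities then give
\begin{equation}\label{eq:hidden}
\nu_0(1/2\le L\le C)\ge c .
\end{equation}

If $|F|=m$, a uniformly random subset of size $s=\lfloor\sqrt m\rfloor$ is $s$-hidden for every channel. Indeed, $\E\binom{|H\cap H'|}k\le\binom sk(s/m)^k$, so $\E(1+\chi)^{|H\cap H'|}\le(1+\chi s/m)^s\le e^\chi$. Such a set is scattered, so we can use it only next to a core that keeps the mask connected. In three dimensions, a connected set can be hidden just as efficiently.

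\begin{lemma}\label{lem:path}
There is an absolute $\chi_0>0$ such that the following holds for $\chi\le\chi_0$. Let $\ell=2^J$, with $J\ge0$ an integer, and let $s=\ell^2$. There is an $s$-hidden set
\[
H\subseteq\mathbb Z^3\cap\big([1,Cs^{2/3}]\times[0,Cs^{2/3}]^2\big)
\]
whose union with the plate $\{0\}\times\{0,\dots,\ell\}^2$ is always connected.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. We apply a random displacement to a deterministic curve.

\emph{Construction.} Let $u_0=(-1,0,0)$, $u_1=(0,0,0)$ and $u_2=(1,0,0)$. Continue with a self-avoiding path $u_2,\dots,u_{\ell+2}$ of axis-parallel unit steps in $\{1,\dots,a\}\times\{0,\dots,a-1\}^2$, where $a=\lceil(\ell+1)^{1/3}\rceil$. A back-and-forth sweep of this box provides one. Let $\gamma(t)$ traverse the polygon with vertices $\ell u_0,\dots,\ell u_{\ell+2}$ at speed $1/2$. We use the integer times $0\le t\le T$, where $T=2\ell(\ell+2)\le6s$.

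Let $A_j=2^{2j/3}/24$ for $0\le j<J$, and let $A_J=\ell/24$. With independent $\xi_{j,b}$ uniform on $[0,1]^3$, define
\[
U(t)=\sum_{j=0}^J\sum_{b\in\mathbb Z}A_j\,\xi_{j,b}\,\big(1-|t/2^j-b|\big)_+,\qquad \Gamma(t)=\gamma(t)+U(t).
\]
Let $H$ consist of the pixels $\lfloor\Gamma(t)\rfloor$ whose first coordinate is positive. Since $\sum_jA_j/2^j<1/4$, each coordinate of $U$ is $1/4$-Lipschitz and lies in $[0,\ell/4]$. As $a\ell\le Cs^{2/3}$, the set $H$ lies in the stated box.

\emph{Geometry.} Consecutive pixels $\lfloor\Gamma(t)\rfloor$ are equal or adjacent. For $t\le4\ell$, the first coordinate of $\Gamma$ increases from a negative value, while the other two stay in $[0,\ell/4]$. For $t\ge4\ell$, the first coordinate is at least $\ell$. Thus $H$ is connected and adjacent to the plate.

A cube of side $r\le3\ell$ can be reached from only a bounded number of segments of $\gamma$, because these are distinct edges of $\ell\mathbb Z^3$. Along each segment, one coordinate of $\Gamma$ moves monotonically by at least $1/4$ per step. Hence
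\begin{equation}\label{eq:regular}
\text{$\Gamma$ visits any cube of side $r\le3\ell$ at most $C(1+r)$ times.}
\end{equation}
In particular, each pixel is visited a bounded number of times, and $|H|\asymp s$.

\emph{Overlap.} Fix a realization of $H'$ and times $t_1<\dots<t_k$. Set $j_1=J$. For $i\ge2$, let $j_i$ be the largest $j\le J$ with $2^{j+1}\le t_i-t_{i-1}$, taking $j_i=0$ if this gap is one. Let $b_i$ be an integer nearest to $t_i/2^{j_i}$. The tent function multiplying $\xi_{j_i,b_i}$ is at least $1/2$ at $t_i$ and vanishes at $t_1,\dots,t_{i-1}$. In particular, the $k$ selected variables are distinct.

Condition on all the other variables and reveal the selected ones in order. Just before step $i$, the points $\Gamma(t_1),\dots,\Gamma(t_{i-1})$ are known, and $\Gamma(t_i)$ is uniform on a cube of side between $A_{j_i}/2$ and $A_{j_i}$. By \eqref{eq:regular} for $H'$, at most $C(1+A_{j_i})$ of the unit cubes $z+[0,1)^3$, $z\in H'$, meet this cube. Since $A_j\ge1/24$,
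\[
\PP\big(\lfloor\Gamma(t_i)\rfloor\in H'\text{ for all }i\big)\le\prod_{i=1}^kCA_{j_i}^{-2}.
\]
The sum of a factor on the right, over $t_1$ or over the corresponding gap, is at most
\[
C\sum_{t\ge1}t^{-4/3}+C(T+1)/\ell^2\le C_1 .
\]
Consequently $\E\binom{|H\cap H'|}k\le C_1^k$ for all $k$. With $\chi_0=1/(2C_1)$, the binomial theorem gives $\E(1+\chi)^{|H\cap H'|}\le2$.
\end{proof}

\subsection{Leaving the overlap undecided}

The next switch has constant volume, but occasionally its bit has a large effect on the overlap with the prediction. Let $F$ consist of $m$ disjoint pairs of pixels. A \emph{word} is a set containing exactly one pixel from each pair.

\begin{lemma}\label{lem:code}
For $m\ge C$, there are a switch on $F$ supported on words and a set $E$ of observations, with $\nu_0(E)\ge c/\sqrt m$, such that the following holds on $E$. We have $1\le L\le C$, and some word $z$, determined by $O$, satisfies
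\[
\PP(Y^1=z\mid O,b=1)\ge0.8,\qquad
\E\big[|Y^1\cap z|\mid O,b=1\big]-\E\big[|Y^1\cap z|\mid O,b=0\big]\ge cm .
\]
\end{lemma}

\begin{proof}
Let $\mu_0$ be uniform on all words. Let $\Theta$ be a list $z^1,\dots,z^M$ of independent uniform words, with $M$ chosen below, and let $\mu_1$ select a uniform entry of this list. For a word $z$, let $r_i(z)$ be the posterior probability, under $\mu_0$, of its choice in pair $i$. The likelihood ratio of $z$ against $\mu_0$ is $\lambda(z)=\prod_i2r_i(z)$, and $L=M^{-1}\sum_j\lambda(z^j)$.

Work under $\nu_1$. By symmetry, assume that the data are generated from $z^1$. The variables $r_i=r_i(z^1)$ are i.i.d.\ in $(0,1)$, with a law that does not depend on $M$. The mean of $\log(2r_i)$ is the mutual information between the choice in one pair and its two measurements, which is positive as $Q_0\ne Q_1$. Its variance is finite, because $\PP(r_i\le t)\le2t$.

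Put $\delta=(1-\E r_1)/2>0$. By Chebyshev's inequality, with probability at least $1/2$ we have both $\sum_ir_i\le(1-\delta)m$ and $|\log\lambda(z^1)-\E\log\lambda(z^1)|\le C\sqrt m$. By the pigeonhole principle, there is an integer $a\ge cm$ such that
\[
\PP\Big(\sum_ir_i\le(1-\delta)m,\quad e^a\le\lambda(z^1)\le e^{a+1}\Big)\ge\frac c{\sqrt m}.
\]
Let $K=\max\{10,4/\delta\}$ and $M=\lfloor e^a/K\rfloor$. Given $z^1$ and the measurements, each $\lambda(z^j)$ with $j>1$ has mean one. So $M^{-1}\sum_{j>1}\lambda(z^j)\le2$ with conditional probability at least $1/2$.

When all these events occur, three properties hold. First, $K\le L\le2eK+2\le7K$. Second, given $b=1$, the word $z=z^1$ has posterior probability at least $1-2/K$. Third, $\E[|Y^1\cap z|\mid O,b=0]=\sum_ir_i\le(1-\delta)m$. Let $E$ be the set of observations for which some word has these properties. Then $\nu_0(E)\ge\nu_1(E)/(7K)\ge c/\sqrt m$. On $E$, the difference of conditional expectations is at least $(\delta-2/K)m\ge\delta m/2$.
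\end{proof}

\subsection{The lower bounds in Theorems~\ref{thm:2d} and \ref{thm:3d}}

We work in $\mathbb Z^d$ and translate each construction into $\Lambda$. Let $a=\lceil(12m)^{1/d}\rceil$. In the box $\{1-a,\dots,0\}\times\{0,\dots,a-1\}^{d-1}$, let the \emph{comb} be the set of pixels with $x_1=0$ or $x_d$ even. It is connected and has between $m$ and $Cm$ pixels. For large $m$, the box has at least $3m$ other pixels, which we call \emph{free}. Each free pixel is adjacent to the comb. In all cases below the core contains the comb and has size of order $m$, and $s\le m$.

\emph{A code and a hidden set.} Let switch 1 be that of Lemma~\ref{lem:code}, on $2m$ free pixels, and let switch 2 come from an $s$-hidden set $H$. Take $E_1$ from Lemma~\ref{lem:code}, $E_2$ from \eqref{eq:hidden}, and $J_1=[0.7,0.8]$. Under the conditions of Lemma~\ref{lem:switch}, the pixels of $z$ have marginals at least $0.56$, their partners at most $0.44$, and the pixels of $F_2$ at most $0.4$. So $\hat y=Y^0\cup z$. With $k=|\hat y|\asymp m$,
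\[
D(Y,\hat y)=\big(|Y^0|+|Y^1\cap z|\big)\cdot\frac2{2k+|Y^2|}.
\]
The two factors are independent given $X$ and the bits, so $\Delta$ is the product of the changes in their conditional means. Changing $b_1$ from $0$ to $1$ raises the first mean by at least $cm$. Changing $b_2$ from $0$ to $1$ lowers the second by at least $cs/m^2$. Hence $|\Delta|\ge cs/m$, and Lemma~\ref{lem:switch} gives
\begin{equation}\label{eq:low1}
e_*\ge c\,s\,m^{-5/4}.
\end{equation}

\emph{Two hidden sets.} Let the switches come from $s$-hidden sets $H_1,H_2$. Take $E_1,E_2$ from \eqref{eq:hidden} and $J_1=[0.3,0.4]$. Now $\hat y=Y^0$. With $k=|Y^0|$ and $\varphi(t)=2k/(2k+t)$, we have $D(Y,\hat y)=\varphi(|Y^1|+|Y^2|)$. Since $\varphi''\ge c/m^2$ on $[0,Cm]$,
\[
\varphi(|H_1|+|H_2|)-\varphi(|H_1|)-\varphi(|H_2|)+\varphi(0)\ge cs^2/m^2
\]
for all realizations of $H_1,H_2$. The quantity $\Delta$ is an average of the left side, so Lemma~\ref{lem:switch} gives
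\begin{equation}\label{eq:low2}
e_*\ge c\,s^2/m^2 .
\end{equation}

\emph{Theorems~\ref{thm:2d} and \ref{thm:3d}(a).} Let the core be the comb. Let $H$ be a uniform subset of size $\lfloor\sqrt m\rfloor$ of $m$ free pixels that the code does not use. Every resulting mask is connected, and it fits in $\Lambda$ when $m\le cn$. Then \eqref{eq:low1} gives $e_*\ge cm^{-3/4}$.

\emph{Theorem~\ref{thm:3d}(b).} Let $s$ be the largest power of four not exceeding $\min\{m,c_1\sqrt n\}$, where $c_1$ is a small absolute constant. Let $H_1$ be the set of Lemma~\ref{lem:path}. Let $H_2$ be an independent copy, reflected by $x_2\mapsto-1-x_2$. The core is the comb together with the two plates. It is connected and has size of order $m$. The two hidden sets lie in disjoint boxes in $\{x_1\ge1\}$, while the core and the free pixels lie in $\{x_1\le0\}$. All masks are connected and lie in a fixed cube of side $C(m^{1/3}+s^{2/3})$, which is at most $N$ when $m\le cn$ and $c_1$ is small.

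Using the code and $H_1$ gives a distribution satisfying \eqref{eq:low1}. Using $H_1$ and $H_2$ gives one satisfying \eqref{eq:low2}. As $s\asymp\min\{m,\sqrt n\}$, the larger of the two bounds is at least $c\min\{1,\sqrt n\,m^{-5/4}+n/m^2\}$. \qed

\section{Proof of Proposition~\ref{prop:rc}}\label{app:rc}

For part (a), let $S=h(X)$. Direct calculation gives
\[
\SDC(\hat p,S)-\SDC(p,S)=\frac{\sum_i\big(2\cdot\one[i\in S]-\SDC(\hat p,S)\big)(\hat p_i-p_i)}{|S|+|p|_1},
\]
which has $L^2$ norm at most $\delta$. Let $G$ be the IDC or the Oracle score. Let $s^*$ and $s$ be the acceptance indicators of $G$ and $\hat G$ at coverage $\alpha$. In both cases $\E[(s^*-s)D]=\E[(s^*-s)G]$; for the IDC, this follows by conditioning on $X$ and the tie-breaking variables. Since $s$ accepts the largest values of $\hat G$, we have $\E[(s^*-s)\hat G]\le0$. Hence
\[
\alpha\big(R_\alpha(\hat G)-R_\alpha(G)\big)\le\E[(s^*-s)(G-\hat G)]\le\sqrt{2\alpha}\,\|G-\hat G\|_2 .
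\]
This proves the bounds on $R_\alpha$. Integration over $\alpha$ gives those on the AURC.

For part (b), write $I=\IDC(X,\hat y)$. Let $U$ and $U^*$ be the quantile ranks of $g(p)$ and $I$, with random tie-breaking. Both are uniform on $[0,1]$, and $I=q(U^*)$, where $q$ is the quantile function of $I$. Extend $q$ by $0$ to the left of $[0,1]$ and by $1$ to the right. The excess selective risk is nonnegative at each coverage, so dropping the factor $1/\alpha$ shows that the excess AURC, denoted by $\mathcal E$, satisfies
\[
\mathcal E\ge\E[I(U^*-U)]=\E\int_U^{U^*}(I-q(u))\,du .
\]
The equality holds because $U$ and $U^*$ have the same law. By monotonicity of $q$, for every $t>0$ the integral is at least $t$ times the distance from $I$ to the interval $[q(U-t),q(U+t)]$. This interval contains $q(U)$ and has expected length at most $2t$. Thus $\E|I-q(U)|\le\mathcal E/t+2t$, and optimizing over $t$ gives $\E|I-q(U)|\le\sqrt{8\mathcal E}$. Finally, $q(U)$ is a function of $p$ and independent randomness, so
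\[
e_*^2\le\E(I-q(U))^2\le\E|I-q(U)|\le\sqrt{8\mathcal E}.
\]
This is the claim. \qed

\end{document}
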